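# Adjusting for treatment switches when every surviving control patient may cross over: how far one can extrapolate and at what price

Claude

*Autonomous unpublished manuscript*

## Abstract

In oncology trials, control patients often cross over to the experimental treatment until none remain on control. Survival without crossover is then usually reconstructed from a parametric model for the treatment effect, or not reported at all. We show that no parametric model is needed. If the treatment acts on switchers as it does on patients who start it at baseline, then randomization identifies the whole hypothetical survival curve. The effect may vary arbitrarily with time on treatment, and switching may depend on unmeasured prognosis. If switchers benefit less, by unknown amounts, the same recursion gives sharp bounds. We also determine the statistical price of crossover. When a fraction $\rho$ of control patients at each level of prognosis is protected from crossover for an initial period $\delta$, the minimax error with $n$ patients per arm is of exact order $\min\{1,1/(\rho\delta\sqrt n)\}$, whatever happens after that period. One estimator for right-censored data, without tuning parameters, attains this rate for all $\rho$ and $\delta$. Under a smoothness condition it is asymptotically Gaussian and can be bootstrapped.

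*Keywords*: Causal inference, Hypothetical estimand, Instrumental variable, Minimax rate, Partial identification, Treatment switching

## 1 Introduction

Reimbursement decisions often require the long-term survival that control patients would have had without access to the experimental treatment [3]. This hypothetical estimand is hard to learn when crossover is widespread. Michiels, Vandebosch and Vansteelandt [11] make the point with the HELIOS trial of ibrutinib. There, 63% of control patients crossed over, and after about 1000 days nobody remained on placebo. They judged the five-year effect to require too much extrapolation and ended their analysis at unblinding.

The available methods explain this judgement. Inverse probability of censoring weighting [13] needs all confounders to be measured and comparable patients to remain on control. Instrumental variable (IV) methods use the randomization instead. The rank preserving structural failure time model (RPSFTM) [14] describes the effect by finitely many parameters, usually one. The doubly robust estimator in [11] assumes a constant hazard difference. Ying and Tchetgen Tchetgen [20] let that difference vary freely with time since randomization, but their formula divides by a quantity that vanishes once every surviving control patient has switched. These IV methods also carry the effect of early treatment over to late treatment. This common treatment effect assumption is doubtful when patients switch after progression.

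In this paper, we ask what such a trial reveals when the shape of the effect is left unspecified. We obtain three main results.

1. Under a nonparametric common treatment effect, the hypothetical survival curve is identified, including at times when nobody is on control. We also characterize exactly which trial distributions are compatible with this assumption (Theorem 1).
2. If the effect in switchers only lies between no effect and the common effect, we find the sharp bounds on the curve (Theorem 2).
3. We find the minimax rate of estimation, including its dependence on how soon crossover begins, and an estimator that attains it adaptively (Theorem 3). Theorem 4 provides inference.

The idea of using early outcomes to remove the effect of later treatment has precedents. It appears in dynamic regression discontinuity designs [6] and in deferred-vaccination trials [9]. Closest to our setting, Angrist et al. [1] identify mean effects of exposure duration over finitely many follow-up waves from a single baseline instrument. Their argument is a triangular linear system for repeated outcomes. It does not cover an event time that itself ends the exposure.

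Quantile–quantile maps are the building blocks of structural nested failure time models [10] and of changes-in-changes [2]. Iterated maps identify nonseparable models from a binary instrument in [7, 17], under a first stage that is monotone in a scalar unobservable. We impose no such first stage. Beyhum et al. [4] identify more general effects of treatment timing under completeness conditions, which a binary instrument cannot meet when switching times are continuous, and they estimate a parametric model. Other recent approaches use external controls [15] or target a principal stratum [19].

## 2 Estimands

Following [11], let $T(1)$ be the survival time on control with crossover prevented, and $T(0)$ the survival time when experimental treatment starts at baseline. All survival times are positive and finite. Write
$$F(t)=P\{T(1)\le t\},\qquad G(t)=P\{T(0)\le t\}.$$
Patients can only cross over from control to experimental treatment, so the experimental arm identifies $G$. Our estimand is the curve $F$. Together with $G$, it determines the hypothetical risk ratio
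$$\mathrm{RR}(t)=\frac{1-G(t)}{1-F(t)}$$
of [11], as well as contrasts of medians and restricted means.

## 3 Instrumental variable estimator

### 3.1 Notation

Let $Z=1$ denote the control arm and $Z=0$ the experimental arm, and let $P_1$ denote probability given $Z=1$. Let $T$ be the survival time, $C$ the censoring time and $\Delta=I(T\le C)$. A control patient either crosses over at a time $S<T$ or never does, in which case $S=\infty$. We observe $Z$, $T\wedge C$, $\Delta$, and $S$ if $S<T\wedge C$.

In the control arm, $R=S\wedge T$ is the time spent on control and $W=T-R$ is the time lived after crossover. Put
$$H(t)=P_1(T\le t),\qquad J(t)=P_1(S=\infty,\,T\le t),$$
and let $\mu(ds)=P_1(S\in ds)$ for $s<\infty$. For patients who cross over at time $s$, the actual and hypothetical remaining lifetimes have distribution functions
$$G_s(u)=P_1(T-s\le u\mid S=s),\qquad F_s(u)=P_1\{T(1)-s\le u\mid S=s\}.$$
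Conditions on $F_s$ and $G_s$ are required for $\mu$-almost every $s$. The *trial law* consists of $G$ and the law of $(S,T)$ under $P_1$. It is what the trial would reveal without censoring.

### 3.2 Model

Let $\psi=G^{-1}\circ F$, with $G^{-1}(1)=\infty$. For treatment started at baseline, surviving $u$ time units on control is as likely as surviving $\psi(u)$ units on experimental treatment. The *common effect model* states that the same conversion applies to switchers:
$$F_s(u)=G_s\{\psi(u)\},\qquad u\ge0. \tag{1}$$
The RPSFTM gives (1) with $\psi(u)=\theta u$. We leave $\psi$ unspecified, so effects may be delayed, wane or change sign. Ranks need not be preserved.

Model (1) compares switchers with themselves, so their prognosis may differ arbitrarily from that of other patients. It is also linear in $(F_s,G_s)$. Hence, if it holds within levels of an unmeasured variable, it holds after averaging over that variable.

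The weaker *attenuated effect model* states that
$$G_s\{u\wedge\psi(u)\}\le F_s(u)\le G_s\{u\vee\psi(u)\},\qquad u\ge0. \tag{2}$$
The effect in switchers then lies between no effect and the common effect. For instance, (2) holds if treatment from baseline multiplies lifetime by $\theta>1$, while each switcher has a personal factor in $[1,\theta]$ that may depend on anything.

### 3.3 Assumptions

1. **IV independence.** $Z$ is independent of $T(0)$ and of $T(1)$.
2. **Exclusion restriction and consistency.** In the experimental arm, $T=T(0)$. In the control arm, $T(1)=T$ if $S=\infty$, and $T(1)>S$ otherwise.
3. **Regularity.** $G$ is continuous and strictly increasing on $[0,\infty)$. The functions $J$ and $G_s$ are continuous, and $S\ge s_0$ for some $s_0>0$.
4. **Independent censoring.** $C$ is independent of $(S,T)$ given $Z$. It has no atoms in $[0,\tau]$, the period of follow-up used in the analysis.

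The bound $S\ge s_0$ holds whenever treatment changes at scheduled visits, as in [11, 20]. The value $s_0$ may be unknown and arbitrarily small.

We say that **IV relevance** holds if
$$P_1(W\le w)>G(w)\qquad\text{for all } w\ge0. \tag{3}$$
In words, the time lived after starting experimental treatment is stochastically shorter in the control arm. The arms need not differ in *current* treatment. In particular, (3) allows every control patient who is alive at a given time to have crossed over.

### 3.4 Identification

Splitting the control arm by crossover time and using Assumptions 1 and 2 gives
$$F(t)=J(t)+\int_{(0,t]}F_s(t-s)\,\mu(ds). \tag{4}$$
Without a model, this yields only bounds of Peterson's type [12], $J(t)\le F(t)\le P_1(R\le t)$.

Under (1), $F_s(t-s)$ is determined by $F(t-s)$. A patient who switched at time $s$ has received only $t-s$ units of treatment by time $t$, and the effect over that shorter period is already known. This suggests defining, for Borel functions $A:[0,\infty)\to[0,1]$,
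$$\mathcal MA(t)=P_1\{R\le t,\ G(W)\le A(t-R)\}
=J(t)+\int_{(0,t]}G_s[G^{-1}\{A(t-s)\}]\,\mu(ds). \tag{5}$$
The operator $\mathcal M$ depends only on the trial law.

**Theorem 1 (Identification).** *Under Assumptions 1–3, the equation $A=\mathcal MA$ has exactly one solution $F^*$. On $[0,js_0)$ it equals $\mathcal M^jA$ for every starting function $A$. Moreover:*

*(a) If model (1) holds, then $F=F^*$.*

*(b) A trial law satisfying Assumption 3 is compatible with Assumptions 1 and 2 and model (1) if and only if IV relevance holds.*

The proof is in Appendix A. By (b), the model restricts the data only through (3). Restricting the form of $\psi$ is therefore never needed for identification from the trial law.

### 3.5 Bounds without a common treatment effect

Let $\mathcal M^+$ be the operator obtained by replacing the integrand in (5) with its maximum with $G_s(t-s)$. Define $\mathcal M^-$ in the same way with the minimum. These operators have unique fixed points $F^+$ and $F^-$ (Lemma 1).

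**Theorem 2 (Sharp bounds).** *Suppose that Assumptions 1–3 and model (2) hold.*

*(a) $F^-\le F\le F^+$.*

*(b) Under IV relevance, each of the curves $F^-$ and $F^+$ is attained, at all times simultaneously, by a distribution that satisfies these assumptions and has the given trial law. For each $t$, every value in $[F^-(t),F^+(t)]$ is attained.*

*(c) If $H\ge G$ on $[0,t_0]$, then $F^-=H$ and $F^+=F^*$ on $[0,t_0]$.*

*(d) $F=G$ on $[0,t_0]$ if and only if $H=G$ on $[0,t_0]$.*

The proof is in Appendix B. Part (c) covers the usual case in which the intention-to-treat (ITT) curves favor the experimental arm. The hypothetical risk ratio then lies between the ITT risk ratio and the one computed from $F^*$. Part (d) shows that an ITT test remains a valid test of no hypothetical effect, an agreement that [11] emphasizes for the constant hazards difference model.

Since the recursion reuses earlier values, one might fear that violations of (1) accumulate. The next result controls this for violations in either direction. Set $\psi(u)=0$ for $u<0$.

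**Proposition 1.** *Under Assumptions 1–3, suppose that for some $\xi\in[0,1)$,*
$$G_s\{\psi(u-\xi s)\}\le F_s(u)\le G_s\{\psi(u+\xi s)\},\qquad u\ge0.$$
*Then $F\{(1-\xi)t\}\le F^*(t)\le F\{(1+\xi)t\}$ for all $t$.*

Thus, if the conversion is wrong by at most $\xi$ months per month of delay, every true quantile is within a factor $1\pm\xi$ of the computed one. This holds however many steps of the recursion are needed.

### 3.6 Recursive estimator

For simplicity, suppose that each arm has $n$ independent patients. Let $\hat G$ be the Kaplan–Meier estimator of $G$. For a control patient with an observed death at $T_i\le\tau$, let $\omega_i$ be the jump of the control arm's Kaplan–Meier estimator at $T_i$ [16]. Other control patients get weight zero. We define $\hat F$ as the unique solution of
$$\hat F(t)=\sum_i\omega_i\,I\{R_i\le t,\ \hat G(W_i)\le\hat F(t-R_i)\}. \tag{6}$$
It can be computed in $O(n\log n)$ operations from the patients with $\omega_i>0$:

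1. Set $u=0$ and $p=0$.
2. Give the adjusted time $R_i+u$ to each patient who has $\hat G(W_i)\le p$ and no adjusted time yet.
3. Find the patient with the smallest adjusted time not yet counted, and stop if there is none. Set $u$ to that time, add the patient's weight to $p$, and record $\hat F(u)=p$. Return to step 2.

We estimate $F$ on an interval $[0,t_0]$ for which follow-up is long enough:
$$s+\psi(t_0-s)<\tau\qquad\text{for all }s\in[0,t_0]. \tag{7}$$
Under an RPSFTM with $\theta\ge1$, this reads $t_0<\tau/\theta$, which is the range left after artificial censoring. Condition (7) does not require anyone to remain on control.

Fix constants $0<t_0<\tau$, $0<m<M$ and $c>0$. For $\rho\in(0,1]$ and $\delta\in(0,t_0/2]$, let $\mathcal P(\rho,\delta)$ contain all distributions such that:

- Assumptions 1–4, model (1) and condition (7) hold;
- $F$ has a density between $m$ and $M$ on $[0,\tau]$;
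- $P(T>\tau\mid Z)\ge c$ and $P(C>\tau\mid Z)\ge c$;
- $P_1\{S\ge\delta\mid T(1)\}\ge\rho$.

The last condition concerns only the initial period $[0,\delta)$. It holds with $\rho=1$ if the protocol forbids crossover during that period. Beyond Assumption 3, no smoothness is imposed on $\mu$ or $G_s$.

**Theorem 3 (The price of crossover).** *There is a constant $C_1$, depending only on $(t_0,\tau,m,M,c)$, such that for all $n$, $\rho$ and $\delta$,*
$$\sup_{\mathcal P(\rho,\delta)}E\sup_{t\le t_0}|\hat F(t)-F(t)|\le C_1\min\Big\{1,\frac1{\rho\delta\sqrt n}\Big\}.$$
*Suppose also that $m,c<e^{-\tau}$ and $M>1$, so that the unit exponential distribution meets the bounds strictly. Then there is $c_1>0$, depending on the same constants, such that*
$$\inf_{\tilde F}\ \sup_{\mathcal P(\rho,\delta)}E|\tilde F(t_0)-F(t_0)|\ge c_1\min\Big\{1,\frac1{\rho\delta\sqrt n}\Big\},$$
*where the infimum is over all estimators.*

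The proof is in Appendix C. For fixed $\rho$ and $\delta$, the rate is parametric even at times when the control treatment has long disappeared from the trial. The effective sample size is of order $n\rho^2\delta^2$, and uniformly consistent estimation is possible exactly when this quantity tends to infinity. In terms of the rate, halving the protected period costs a fourfold increase in sample size.

**Theorem 4 (Inference).** *Fix a distribution in $\mathcal P(\rho,\delta)$. Suppose that the functions $\varphi_s=G_s\circ G^{-1}$, $s\le t_0$, have uniformly bounded and equicontinuous derivatives on $[0,G(\tau)]$. Then $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty[0,t_0]$ to a centered Gaussian process with continuous paths. Resampling patients within arms consistently estimates its law.*

Appendix D gives the proof and the linear expansion. If only (2) and (3) hold, Theorem 1(b) supplies a common effect distribution with the same trial law. When that distribution meets their conditions, Theorems 3 and 4 apply to the estimation of $F^*$, the upper bound in Theorem 2(c).

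### 3.7 Other effect scales

The identification argument is not tied to the time scale. Let $\Phi(s,u,x)\in[0,1]$ be a Borel function that is nondecreasing in $x$ and determined by the trial law. Put
$$\mathcal M_\Phi A(t)=J(t)+\int_{(0,t]}\Phi\{s,t-s,A(t-s)\}\,\mu(ds).$$

**Proposition 2.** *Under Assumptions 1–3, $\mathcal M_\Phi$ has a unique fixed point $F_\Phi$. If $F_s(u)\le\Phi\{s,u,F(u)\}$ for all $u$, then $F\le F_\Phi$. The same holds with both inequalities reversed, or with both replaced by equalities.*

Two choices are of particular interest. A common hazard difference, varying freely with time on treatment, corresponds to
$$\Phi(s,u,x)=\max\Big\{0,\ 1-(1-x)\frac{1-G_s(u)}{1-G(u)}\Big\}. \tag{8}$$
For a constant difference $\beta$, equation (4) then reduces to $1-G(t)=E_1\{I(T>t)e^{\beta(t\wedge S)}\}$, the identity behind the estimator in [11].

When $0<G_s(u)<1$ for $u>0$, a common ratio of cumulative hazards corresponds to
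$$\Phi(s,u,x)=1-(1-x)^{\log\{1-G_s(u)\}/\log\{1-G(u)\}},\qquad \Phi(s,0,x)=0.$$
This includes a common constant hazard ratio.

For both choices, $F_\Phi(t)$ uses the trial law only up to time $t$, so $F$ is identified over the whole follow-up period. A maximum of several such functions is again nondecreasing in $x$. It gives an upper bound on $F$ that is valid as long as switchers benefit no more than baseline starters on at least one of the scales.

## 4 Illustration

Suppose that every control patient alive at time $\delta$ crosses over at that time, and that nobody does so earlier. With a common hazard difference, (4) gives $1-F(t)=\{1-H(t)\}/\mathrm{RR}(t-\delta)$ for $t\ge\delta$. Hence
$$\mathrm{RR}(t)=\prod_{j=0}^{\lfloor t/\delta\rfloor}\mathrm{RR}_{\rm ITT}(t-j\delta),\qquad \mathrm{RR}_{\rm ITT}=\frac{1-G}{1-H}. \tag{9}$$
This special case is a survival analogue of the product formula in [9].

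Let the hazard on control be 0.2 per year and let $\delta=2$ years. In one scenario, treatment halves the hazard permanently. In another, it does so only during the first two years of use. In both, $F_s=F$ and $G_s=G$, so the effect is common on every scale above.

| Benefit | $\psi(u)$ | $\log\mathrm{RR}_{\rm ITT}$ at years 1, 3, 5 | Formula (9) at year 5 | True $\mathrm{RR}(5)$ |
|---|---|---|---|---|
| Permanent | $2u$ | 0.1, 0.2, 0.2 | $e^{0.5}$ | $e^{0.5}\approx1.65$ |
| Temporary | $u+\min(u,1)$ | 0.1, 0.1, 0 | $e^{0.2}$ | $e^{0.2}\approx1.22$ |

The scenarios are indistinguishable for as long as anyone remains on control. A constant hazard difference fits that period exactly and, carried forward, gives 1.65 in both. The recursion separates them using follow-up collected when both arms are on the same treatment.

## 5 Discussion

We have shown that the disappearance of untreated patients does not force a parametric extrapolation of the treatment effect over time. It suffices to link the effects of early and late treatment. An equality gives point identification, and an inequality gives sharp bounds. The worst-case precision is governed by how long crossover is initially withheld. These results favor designs with a protected initial period and continued follow-up after crossover.

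The link remains a substantive assumption. By Theorem 1(b), model (1) cannot be tested beyond IV relevance, and different effect scales can give different answers. Even (2) fails if switchers benefit more than baseline starters, or are harmed by a treatment that helps at baseline. Propositions 1 and 2 allow sensitivity analyses for such departures.

Sharpness and the estimation theory were proved for the time scale only. We have not optimized the asymptotic variance, which baseline covariates and the histories of censored patients could reduce. Switching in both directions and performance on real trial data are left for future work.

# Appendices

## A Identification

We first prove two lemmas. Call an operator $\mathcal T$ on the Borel functions $[0,\infty)\to[0,1]$ *delayed* if, for every $t$,
$$A\le B\text{ on }[0,t-s_0]\quad\Longrightarrow\quad\mathcal TA(t)\le\mathcal TB(t).$$
The hypothesis is empty when $t<s_0$. Every $\mathcal M_\Phi$ is delayed, including $\mathcal M$ and $\mathcal M^\pm$. So is the operator $\hat{\mathcal M}$ on the right side of (6), because the terms of non-switchers do not depend on its argument.

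The first lemma is the classical method of steps [8], in a monotone form.

**Lemma 1.** *A delayed operator has a unique fixed point $A^*$, and $\mathcal T^jA=A^*$ on $[0,js_0)$ for every $A$. If $A\le\mathcal TA$ on $[0,t_0]$, then $A\le A^*$ there. If $A\ge\mathcal TA$ on $[0,t_0]$, then $A\ge A^*$ there.*

**Proof.** If $A=B$ on $[0,js_0)$, then $\mathcal TA=\mathcal TB$ on $[0,(j+1)s_0)$. By induction, $\mathcal T^jA=\mathcal T^jB$ on $[0,js_0)$ for all $A$ and $B$. Taking $B=\mathcal T^kA$ shows that the iterates stabilize on each bounded interval. Their limit is a fixed point and does not depend on $A$, so it is the only one.

If $A\le\mathcal TA$ on $[0,t_0]$, iteration gives $A\le\mathcal T^jA$ there for every $j$. The reverse case is identical. $\square$

**Proof of Proposition 2.** By (4), the hypothesis gives $F\le\mathcal M_\Phi F$, or the corresponding reverse inequality or equality. Apply Lemma 1. $\square$

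Write
$$\pi(p)=P_1\{G(W)\le p\}=J(\infty)+\int G_s\{G^{-1}(p)\}\,\mu(ds).$$
IV relevance states that $\pi(p)>p$ for all $p\in[0,1)$.

**Lemma 2.** *Let $\Phi(s,\cdot,\cdot)$ be continuous on $[0,\infty]\times[0,1]$ and nondecreasing in both arguments, with $\Phi(s,0,0)=0$ and $\Phi(s,\infty,x)\ge G_s\{G^{-1}(x)\}$. Under Assumption 3 and IV relevance, there is a distribution with the given trial law that satisfies Assumptions 1 and 2 and has $F=F_\Phi$ and $F_s(u)=\Phi\{s,u,F_\Phi(u)\}$.*

**Proof.** If $A(0)=0$, then
$$\mathcal M_\Phi A(t)=J(t)+\int\Phi[s,(t-s)^+,A\{(t-s)^+\}]\,\mu(ds).$$
By dominated convergence, $\mathcal M_\Phi$ preserves the class of continuous nondecreasing functions that vanish at zero. By Lemma 1, $F_\Phi$ belongs to this class.

Let $a=F_\Phi(\infty)$. Letting $t\to\infty$ in the fixed point equation gives $a\ge\pi(a)$, so $a=1$. Consequently, $u\mapsto\Phi\{s,u,F_\Phi(u)\}$ is a distribution function on $(0,\infty)$.

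Now draw a pair $(S,T')$ from the control arm's law. If $S=\infty$, put $T(1)=T'$. If $S=s<\infty$, draw $T(1)-s$ from the distribution function just constructed. Independently draw $T(0)\sim G$ and $Z$. Let the survival time be $T'$ if $Z=1$ and $T(0)$ if $Z=0$. Assumptions 1 and 2 hold, and (4) gives $F=\mathcal M_\Phi F_\Phi=F_\Phi$. $\square$

**Proof of Theorem 1.** Existence, uniqueness and the iteration formula follow from Lemma 1. Under (1), equation (4) reads $F=\mathcal MF$, which proves (a).

For (b), suppose first that IV relevance holds. Lemma 2 with $\Phi(s,u,x)=G_s\{G^{-1}(x)\}$ gives a distribution satisfying (1).

If IV relevance fails, then $\pi(p)\le p$ for some $p<1$. The constant function $p$ satisfies $\mathcal Mp\le\pi(p)\le p$, so $F^*\le p$ by Lemma 1. Thus $F^*$ is not a distribution function, and by (a) the model cannot hold. $\square$

## B Bounds

**Proof of Theorem 2.** Let $\Phi^+(s,u,x)$ and $\Phi^-(s,u,x)$ be the maximum and minimum of $G_s(u)$ and $G_s\{G^{-1}(x)\}$. Model (2) states that
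$$\Phi^-\{s,u,F(u)\}\le F_s(u)\le\Phi^+\{s,u,F(u)\},$$
so (a) follows from Proposition 2.

For (b), put $\Phi^\kappa=\kappa\Phi^++(1-\kappa)\Phi^-$ for $\kappa\in[0,1]$. Lemma 2 applies to $\Phi^\kappa$. It gives a distribution with the given trial law that satisfies (2) and has $F=F_{\Phi^\kappa}$. The choices $\kappa=0$ and $\kappa=1$ attain $F^-$ and $F^+$. For $j>t/s_0$, we have $F_{\Phi^\kappa}(t)=\mathcal M_{\Phi^\kappa}^j0(t)$. This is continuous in $\kappa$, by induction on $j$ and dominated convergence. Hence all intermediate values are attained.

For (c), note that $\mathcal MG=H$. If $H\ge G$ on $[0,t_0]$, Lemma 1 gives $F^*\ge G$ there. For any $A\ge G$ on $[0,t_0]$, we have $\mathcal M^+A=\mathcal MA$ and $\mathcal M^-A=H$ on that interval. Taking $A=F^*$ and $A=H$ shows that they solve the equations for $F^+$ and $F^-$ there. Lemma 1 completes the argument.

For (d), note that $\mathcal M^\pm G=H$. If $H=G$ on $[0,t_0]$, then $F^\pm=G$ there, and so $F=G$. Conversely, if $F=G$ on $[0,t_0]$, then $\psi(u)=u$ and (2) gives $F_s=G_s$ there. By (4), $H=F=G$ on $[0,t_0]$. $\square$

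**Proof of Proposition 1.** Put $A(t)=F\{(1-\xi)t\}$. By (4) and the assumed upper bound,
$$A(t)\le J(t)+\int_{(0,(1-\xi)t]}G_s[\psi\{(1-\xi)(t-s)\}]\,\mu(ds)\le\mathcal MA(t).$$
Similarly, $B(t)=F\{(1+\xi)t\}$ satisfies
$$B(t)\ge J(t)+\int_{(0,t]}G_s[\psi\{(1+\xi)(t-s)\}]\,\mu(ds)=\mathcal MB(t).$$
Lemma 1 gives $A\le F^*\le B$. $\square$

## C Minimax rate

In this appendix, $C_0$ denotes a constant that depends only on $(t_0,\tau,m,M,c)$ and may change between occurrences.

### C.1 Upper bound

Set $F=0$ on the negative half-line, and define
$$V=G(W),\qquad Q(v)=\inf\{u\ge0:F(u)\ge v\},\qquad X=R+Q(V),\qquad D=I(S\ge\delta).$$
For $u\ge0$, we have $Q(V)\le u$ if and only if $W\le\psi(u)$. Under (1), therefore, $(S,X)$ has the same law as $(S,T(1))$ in the control arm. In particular,
$$X\sim F,\qquad P_1(D=1\mid X)\ge\rho,\qquad X\le t_0\ \Longrightarrow\ T<\tau, \tag{10}$$
where the last statement uses (7).

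Let $K(t)=P_1(C>t)$, with Kaplan–Meier estimator $\hat K$. Almost surely there are no ties on $[0,\tau]$. The product of the two Kaplan–Meier survival curves in the control arm is then the fraction at risk, so
$$\omega_i=\frac{\Delta_iI(T_i\le\tau)}{n\hat K(T_i-)}.$$
Write $\hat P(B)=\sum_i\omega_iI\{(S_i,T_i)\in B\}$.

**Lemma 3.** *For any nested family of Borel sets $B_y$, each of*
$$\sup_{[0,\tau]}|\hat G-G|,\qquad\sup_{[0,\tau]}|\hat K-K|,\qquad\sup_y|\hat P(B_y)-P_1(B_y\cap\{T\le\tau\})|$$
*has second moment at most $C_0/n$.*

**Proof.** We use Theorem 1 of [5]. Under independent censoring, let $e_n$ be the supremum of the absolute Kaplan–Meier error multiplied by the survival function of the censoring variable. Then $P(\sqrt n\,e_n>x)\le2.5\exp(-2x^2+ax)$ for all $x>0$, where $a$ is an absolute constant. The relevant survival functions are at least $c$ on $[0,\tau]$, which gives the first two bounds.

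Replacing $\hat K$ by $K$ in $\hat P(B_y)$ changes it by at most
$$\sum_i\omega_i\,|1-\hat K(T_i-)/K(T_i)|\le c^{-1}\sup_{[0,\tau]}|\hat K-K|.$$
After this replacement, $\hat P(B_y)$ is a sample mean with expectation $P_1(B_y\cap\{T\le\tau\})$. Its summands form a VC class of bounded index with envelope $1/c$. The third bound follows from [18, Theorems 2.6.7 and 2.14.1]. $\square$

A stepwise Lipschitz bound could grow exponentially in the number of steps of the recursion. The next lemma avoids this by comparing $\hat F$ with slightly dilated copies of $F$.

For $\varepsilon>0$, put
$$\eta=\frac{\varepsilon}{m},\qquad\sigma=\frac{2\varepsilon+M\eta}{\rho m},\qquad\lambda=\frac\sigma\delta,\qquad a^\pm(t)=t\pm(\sigma+\lambda t).$$
Let $\Omega_\varepsilon$ be the event that $\sup_{[0,\tau]}|\hat G-G|\le\varepsilon$ and that the third supremum in Lemma 3 is at most $\varepsilon$ for both families $\{X+\sigma D\le y\}$ and $\{X-\sigma D\le y\}$. By Lemma 3, $P(\Omega_\varepsilon^c)\le C_0/(n\varepsilon^2)$.

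**Lemma 4.** *Suppose that $\lambda<1$ and $a^+(t_0)+\eta\le\tau$. On $\Omega_\varepsilon$,*
$$F\{a^-(t)\}\le\hat F(t)\le F\{a^+(t)\}\qquad\text{for all }t\le t_0.$$

**Proof.** Put $A^\pm=F\circ a^\pm$. By Lemma 1, it suffices to show that $\hat{\mathcal M}A^+\le A^+$ and $\hat{\mathcal M}A^-\ge A^-$ on $[0,t_0]$. Note that $\sigma\ge\eta$, and that $\lambda S\ge\sigma D$ for switchers.

*Upper inequality.* Put $y=a^+(t)+\eta\in[\sigma,\tau]$, and consider a patient who contributes to $\hat{\mathcal M}A^+(t)$. For a switcher,
$$V\le F\{a^+(t-S)\}+\varepsilon\le F\{a^+(t-S)+\eta\},$$
so $X\le S+a^+(t-S)+\eta=y-\lambda S$. For a non-switcher, $X=T\le t\le y-\sigma$. In both cases $X+\sigma D\le y$. By (10),
$$\begin{aligned}\hat{\mathcal M}A^+(t)&\le F(y)-P_1(D=1,\ y-\sigma<X\le y)+\varepsilon\\&\le A^+(t)+M\eta-\rho m\sigma+\varepsilon\ \le\ A^+(t).\end{aligned}$$

*Lower inequality.* We may assume that $a^-(t)>0$, since otherwise $A^-(t)=0$. Put $y=a^-(t)-\eta$, and consider a patient with $X-\sigma D\le y$. Then $R\le X\le t$, and $T<\tau$ by (10). For a switcher,
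$$Q(V)+\eta=X-S+\eta\le a^-(t)-(1-\lambda)S=a^-(t-S),$$
and hence
$$\hat G(W)\le V+\varepsilon\le F\{Q(V)+\eta\}\le A^-(t-S).$$
Whether or not the patient switched, the indicator in $\hat{\mathcal M}A^-(t)$ therefore equals one. It follows that
$$\begin{aligned}\hat{\mathcal M}A^-(t)&\ge F(y)+\rho\{F(y+\sigma)-F(y)\}-\varepsilon\\&\ge A^-(t)-M\eta+\rho m(\sigma-\eta)-\varepsilon\ \ge\ A^-(t).\end{aligned}$$
The second line uses $[y+\eta,y+\sigma]\subset[0,t_0]$ and $\rho m\eta\le\varepsilon$. $\square$

**Proof of the upper bound in Theorem 3.** We have $\eta\le\sigma\le\lambda t_0$, and $\lambda$ is a constant multiple of $\varepsilon/(\rho\delta)$. Under the conditions of Lemma 4, on $\Omega_\varepsilon$,
$$\sup_{t\le t_0}|\hat F(t)-F(t)|\le2M\lambda t_0\le C_0\,\frac{\varepsilon}{\rho\delta}.$$
If those conditions fail, then $\lambda\ge\min\{1,(\tau-t_0)/(3t_0)\}$. The final bound then holds with a larger $C_0$, because the error is at most one. Thus, for every $\varepsilon>0$,
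$$P\Big\{\sup_{t\le t_0}|\hat F(t)-F(t)|>C_0\frac{\varepsilon}{\rho\delta}\Big\}\le\min\Big\{1,\frac{C_0}{n\varepsilon^2}\Big\}.$$
Integrating over $\varepsilon$, and using again that the error is at most one, proves the claim. $\square$

### C.2 Lower bound

We construct distributions with identical control arms and nearly identical experimental arms. There is no censoring.

*Construction.* In the control arm, let $T$ be unit exponential. Independently, let $S'$ equal $\delta$ with probability $\rho'=\min(1,2\rho)$, and $\rho\delta/2$ otherwise. Then $ES'\le3\rho\delta$. Put $S=S'$ if $T>S'$, and $S=\infty$ otherwise.

Let $b(u)=u^3/(1+u^3)$ for $u\ge0$ and $b(u)=0$ for $u<0$. This function is nondecreasing and bounded by one, and it has two bounded continuous derivatives. For $h\in[0,1]$, define
$$\psi_h(u)=u+hb(u),\qquad T(1)=R+\psi_h^{-1}(W).$$
Given $S'=s$, we have $T(1)>x$ if and only if $T>x+hb(x-s)$. The conditional density of $T(1)$ is therefore
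$$q_s(x)=\{1+hb'(x-s)\}\exp\{-x-hb(x-s)\}.$$
Let $F^{(h)}$ be the distribution function with density $Eq_{S'}$, and give $T(0)$ the distribution function $G^{(h)}=F^{(h)}\circ\psi_h^{-1}$. Assumptions 1–4 and model (1) hold with $\psi=\psi_h$. The law of $(S,T)$ in the control arm does not depend on $h$.

*Membership of the class.* Uniformly in $s,x\ge0$,
$$|\log q_s(x)+x|\le C_0h,\qquad|\partial_s\log q_s(x)|\le C_0h. \tag{11}$$
Let $h\le h_0$, where $h_0$ is a small constant that does not depend on $(n,\rho,\delta)$. The first bound in (11) and $|\psi_h(u)-u|\le h$ give the density bounds, the survival bounds and (7).

The condition on early crossover is immediate if $\rho'=1$. Otherwise,
$$P_1\{S\ge\delta\mid T(1)=x\}\ge\frac{2\rho\,q_\delta(x)}{Eq_{S'}(x)}\ge2\rho e^{-2C_0h}\ge\rho.$$
The distribution thus belongs to $\mathcal P(\rho,\delta)$.

*Distance between the experimental arms.* By (11), $|q_s/q_0-1|\le C_0hs$. The bijection $\psi_h$ maps the law with density $q_0$ to the unit exponential law $G^{(0)}$, and it maps $F^{(h)}$ to $G^{(h)}$. Hence
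$$\chi^2(G^{(h)},G^{(0)})=\int\Big(\frac{Eq_{S'}}{q_0}-1\Big)^2q_0\le C_0h^2\rho^2\delta^2.$$
Take $h=h_0\min\{1,1/(\rho\delta\sqrt n)\}$. For small $h_0$, the Kullback–Leibler divergence between the two laws of the whole sample is at most $C_0h_0^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

*Distance between the estimands.* Since $S'\le t_0/2$,
$$F^{(h)}(t_0)-F^{(0)}(t_0)=e^{-t_0}E\{1-e^{-hb(t_0-S')}\}\ge\tfrac12e^{-t_0}b(t_0/2)\,h.$$
For any estimator, the sum of the two expected absolute errors is at least this difference multiplied by one minus the total variation distance. This proves the lower bound. $\square$

## D Limit distribution

Keep the notation of Appendix C.1, and let $\mathbb P_n$ be the empirical measure of the control arm. Define
$$U_n(t)=\sqrt n\{\hat P(X\le t)-F(t)\},\qquad g_n=\sqrt n(\hat G-G),$$
$$\mathcal Lh(t)=\int_{(0,t]}\varphi_s'\{F(t-s)\}\,h(t-s)\,\mu(ds).$$
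Let $\mathcal C$ denote the continuous functions that vanish at zero, on $[0,t_0]$ or $[0,\tau]$ as appropriate. The linear operator $\mathcal L$ is bounded in the supremum norm. By dominated convergence, it maps $\mathcal C$ into $\mathcal C$. We will show that, uniformly on $[0,t_0]$,
$$\sqrt n(\hat F-F)=\sum_{j=0}^{\lfloor t_0/s_0\rfloor}\mathcal L^j\{U_n-\mathcal L(g_n\circ\psi)\}+o_p(1). \tag{12}$$

Consider the functions $\Delta I(X\le t)/k(T)$, where $t\le t_0$ and $k$ is monotone with values in $[c/2,1]$. They form a Donsker class, being products of members of two bounded Donsker classes. Asymptotic equicontinuity and Lemma 3 give
$$U_n(t)=\sqrt n(\mathbb P_n-P_1)\frac{\Delta I(X\le t)}{K(T)}-\int I(X\le t)\frac{\sqrt n\{\hat K(T)-K(T)\}}{K(T)}\,dP_1+o_p(1), \tag{13}$$
uniformly in $t$. On $[0,\tau]$, the Kaplan–Meier estimators are Hadamard differentiable functions of empirical distributions [18, Section 3.9]. Hence $(U_n,g_n)$ converges jointly to a centered Gaussian limit. Its paths lie in $\mathcal C\times\mathcal C$, because $F$ and $G$ are continuous and vanish at zero.

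**Lemma 5.** *Let $A_n$ be random $[0,1]$-valued Borel functions such that $h_n=\sqrt n(A_n-F)$ converges weakly on $[0,t_0]$ to a limit in $\mathcal C$. Then, uniformly on $[0,t_0]$,*
$$\sqrt n(\hat{\mathcal M}A_n-F)=U_n+\mathcal L(h_n-g_n\circ\psi)+o_p(1).$$

**Proof.** Fix $\eta>0$. By tightness, there are finitely many pairs $(h,g)\in\mathcal C\times\mathcal C$ such that, with probability eventually at least $1-\eta$, one of them satisfies $\|h_n-h\|_\infty\le\eta$ and $\|g_n-g\|_\infty\le\eta$. Work on the event that this holds for a given pair.

Choose a Lipschitz function $d\in\mathcal C$ within $\eta$ of $h-g\circ\psi$. Define the nonrandom sets
$$B_t^\pm=\{S=\infty,T\le t\}\cup\big\{S\le t,\ V\le F(t-S)+n^{-1/2}[d(t-S)\pm4\eta]\big\}.$$
For large $n$, the function $F+n^{-1/2}d$ is increasing and nonnegative, because $F$ has density at least $m$. Each family is then nested in $t$. By (7) and continuity, its members eventually lie in $\{T<\tau\}$.

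We claim that, for large $n$ and on $\{T\le\tau\}$, the indicator in $\hat{\mathcal M}A_n(t)$ lies between those of $B_t^-$ and $B_t^+$. Only switchers with $u=t-S\ge0$ need checking. For them, $\hat G(W)\le A_n(u)$ is equivalent to
$$\sqrt n\{V-F(u)\}\le h_n(u)-g_n(W).$$
If the left side exceeds $\|h\|_\infty+\|g\|_\infty+5\eta$ in absolute value, the three indicators agree. Otherwise, uniform continuity of $g\circ G^{-1}$ on $[0,G(\tau)]$ gives $|g(W)-g\{\psi(u)\}|\le\eta$ for large $n$. The right side is then within $4\eta$ of $d(u)$, which proves the claim.

Next, put $f_t=I(B_t^\pm)-I(X\le t)$, and let $L$ bound the derivatives $\varphi_s'$. Then $\sup_tP_1|f_t|=O(n^{-1/2})$. Equicontinuity of the derivatives gives
$$\sup_t|\sqrt nP_1f_t-\mathcal Ld(t)|\le4L\eta+o(1).$$

The $f_t$ are differences of indicators from two nested families. Their uniform covering numbers are therefore bounded by a polynomial that does not depend on $n$. By the maximal inequality [18, Theorem 2.14.1], first $\sup_t\mathbb P_n|f_t|=o_p(1)$, and then
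$$\sup_t\big|\sqrt n(\mathbb P_n-P_1)\{\Delta f_t/K(T)\}\big|=o_p(1).$$
Replacing $K$ by $\hat K$ in the sample mean changes it by at most $O_p(n^{-1/2})\sup_t\mathbb P_n|f_t|=o_p(n^{-1/2})$. Consequently,
$$\sup_t\big|\sqrt n\{\hat P(B_t^\pm)-F(t)\}-U_n(t)-\mathcal Ld(t)\big|\le4L\eta+o_p(1).$$

Finally, $\|d-(h_n-g_n\circ\psi)\|_\infty\le3\eta$. By the claim, the remainder in the lemma is at most $7L\eta+o_p(1)$ on the event considered. There are finitely many pairs and $\eta$ is arbitrary, so the lemma follows. $\square$

**Proof of Theorem 4.** By Lemma 1, $\hat F=\hat{\mathcal M}^NF$ on $[0,t_0]$, where $N=\lfloor t_0/s_0\rfloor+1$. Apply Lemma 5 successively to $F,\hat{\mathcal M}F,\dots,\hat{\mathcal M}^{N-1}F$. At each step, $h_n$ equals a bounded linear function of $(U_n,g_n)$ up to $o_p(1)$, and its limit lies in $\mathcal C$. This proves (12) and the weak convergence.

For a bootstrap sample, the empirical process centered at the true law is the sum of the original process and the bootstrap process. Both are asymptotically equicontinuous on the Donsker classes above [18, Theorem 3.6.1]. The maximal inequality in Lemma 5 also applies to the bootstrap process conditionally on the data, since $\sup_t\mathbb P_n|f_t|=o_p(1)$. Thus (13), Lemma 5 and (12) hold for the bootstrap estimators centered at the true values.

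Subtracting the original expansion shows that $\sqrt n(\hat F^{\rm boot}-\hat F)$ is, up to $o_p(1)$, the same bounded linear function of the bootstrap empirical and Kaplan–Meier processes. Conditionally on the data, these converge in probability to the same limits as the original processes [18, Theorems 3.6.1 and 3.9.11]. This proves bootstrap consistency. $\square$
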